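\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\operatorname{KL}}

\title{\bf Sharp Thresholds for Recovering Random Pictures from Short Shreds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $r\ge2$ copies of a picture is cut along known lines into $m$ strips of $k$ cells, and the strips of each copy are shuffled. How long must the strips be for the picture to be recoverable? We take the cells to be i.i.d.\ with a fixed distribution on a finite alphabet and let $k\to\infty$. We assume that two strips share at most one cell, that the cutting pattern is well connected, and that its approximate symmetries are close to exact ones. We show that recovery up to symmetry has a sharp threshold at
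$$k\sim\max\left\{\frac{\alpha}{H},\frac1{H_\alpha}\right\}\log m,\qquad \alpha=\frac r{r-1},$$
where $H$ and $H_\alpha$ are the Shannon and R\'enyi entropies of a cell. For $r=2$ this holds for every such pattern. For fixed $r\geq 3$ it holds when the strips have diameter $e^{o(k)}$ in a grid of fixed dimension. The first term alone is the threshold for recovering all but a vanishing fraction of the picture. For two staggered cross-cut copies of an $n\times n$ toroidal picture, we give an algorithm that reaches the threshold in time $n^{O(\log n)}$.
\end{abstract}

\section{Introduction}

Atamanchuk, Devroye and Vicenzo (2023) showed that a random matrix can be recovered from two shredded copies, one cut into rows and the other into columns. Their strips run the whole length of the page. As a result, each copy already reveals the matrix up to a permutation of its rows or columns, and the task is to find a graph isomorphism. This is lost as soon as the shredder also cuts across the strips. We ask how finely a picture can be cut before it becomes unrecoverable, and how the answer depends on the shape of the cuts and the number of copies. Under the conditions below, the shape of the cuts does not matter.

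Fix $r\ge 2$. A \emph{pattern} is a set of $N=mk$ cells with $r$ partitions, called \emph{copies}, each into $m$ \emph{strips}. A strip is an ordered list of $k$ cells, and any two strips share at most one cell. Let $V$ be the set of all $rm$ strips. A \emph{slot} is a pair $(v,i)\in V\times[k]$, and it refers to the $i$-th cell of $v$. A \emph{join} is a pair of distinct slots that refer to the same cell. The joins make $V$ into a simple regular graph of degree $d=(r-1)k$. All limits are taken along a sequence of patterns with $k\to\infty$. Note that $k\le m$.

The \emph{picture} $X$ gives the cells i.i.d.\ symbols from a fixed distribution $\mu$ with full support on $[q]$, where $q\geq2$. We write $W_v$ for the word on the strip $v$, $\mu(W)$ for the probability of a word $W$, and $\mu_*=\max_a\mu(a)$. We know the pattern and we observe the \emph{shreds}, that is, the multiset of words of each copy.

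An \emph{assembly} is a permutation $\psi$ of $V$ that preserves each copy. It moves the strip $v$ to the \emph{location} $\psi(v)$, and so lays the slot $(v,i)$ on the $i$-th cell of $\psi(v)$. It is \emph{valid} if slots laid on the same cell carry the same symbol. The valid assemblies produce exactly the pictures that have the same shreds as $X$. A join is \emph{kept} if its two slots are laid on the same cell, and \emph{broken} otherwise. A \emph{symmetry} is an assembly that keeps every join, such as a translation of a periodic pattern on a torus. No observer can detect a symmetry, so we call $X$ \emph{reconstructible} if every picture with the same shreds is the image of $X$ under a symmetry.

We use three conditions on the sequence of patterns. Here $\partial S$ is the set of joins between $S$ and $V\setminus S$.
\begin{itemize}
\item The patterns are \emph{well connected} if $\min|\partial S|/k\to\infty$, where the minimum is over all $S$ with $|S|\ge k/2$ and $|V\setminus S|\ge k/2$.
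\item They are \emph{rigid} if, for each fixed $C$ and all large $k$, every assembly that breaks at most $Ck$ joins agrees with some symmetry on at least half of the strips.
\item They are \emph{local} if the cells are distinct points of a torus $\Z_n^D$, with $D$ fixed, and the largest diameter of a strip is $e^{o(k)}$.
\end{itemize}

The first two conditions are mild. Since the graph is simple, a set $S$ of fewer than $k/2$ strips has $|\partial S|\ge|S|k/2$. Thus, for well connected patterns, each fixed $L$ and large $k$,
\begin{equation}\label{eq:cut}
|\partial S|\ge Lk/2\quad\text{whenever }|S|\ge L\text{ and }|V\setminus S|\ge L.
\end{equation}
If an assembly breaks at most $Ck$ joins, then (\ref{eq:cut}) with $L>2C$ shows that its kept joins connect all but at most $L$ strips. Also, two assemblies that keep a join and agree on one of its strips agree on the other. Hence a well connected pattern has at most $m$ symmetries, and it is automatically rigid if they act transitively on one copy.

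All logarithms are natural. Put $\alpha=r/(r-1)$ and
$$H=-\sum_a\mu(a)\log\mu(a),\qquad H_\alpha=-(r-1)\log\sum_a\mu(a)^\alpha,\qquad k_1=\frac{\alpha\log m}{H},\qquad k_2=\frac{\log m}{H_\alpha}.$$
Suppose that the patterns are well connected and rigid, and that either $r=2$ or they are local. We prove that $k_1$ is the sharp threshold for recovering almost all of the picture up to symmetry, and that $\max\{k_1,k_2\}$ is the sharp threshold for reconstructibility. Either term can be the larger. For two copies of a binary picture with density $p\le 1/2$, the maximum is $k_2$ when $p$ is below about $0.049$. We do not settle non-local patterns with $r\geq 3$, and we do not allow $\mu$ to vary with $m$.

Section 2 reviews earlier work. Section 3 describes an algorithm and the cross-cut example. Section 4 proves that reconstruction is possible above the thresholds, and Section 5 that it is impossible below them. The lemmas are proved in Section 6.

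\section{Related Work and Motivation}

The shredded matrix is the pattern with $r=2$ and $k=m=n$. For entries of density $p\le1/2$, Atamanchuk, Devroye and Vicenzo (2023) proved reconstructibility when $p\ge(2+\epsilon)\log(n)/n$, and gave a quadratic algorithm for somewhat larger $p$. Balister, Kronenberg, Scott and Tamitegama (2024) found the sharp threshold $p\sim\log(n)/(2n)$ for determining the matrix. That sparse regime is outside our theorems. However, $H_2\sim2p$ as $p\to0$, so their threshold is formally the equation $k=k_2$. Like them, we first place the informative strips and then deal with the rest. Their first phase compares degree statistics of two isomorphic graphs, which are not available for a general pattern.

For $r=2$ our model is an edge-matching puzzle on a regular bipartite graph. Random puzzles on the $n\times n$ grid were introduced by Mossel and Ross (2019), and studied by Bordenave, Feige and Mossel (2020) and by Nenadov, Pfister and Steger (2017). Martinsson (2019) and Balister, Bollob\'as and Narayanan (2019) showed that the number of uniform colours needed is of order $n$. We borrow two ideas from this work: counting the possible sets of pieces to prove impossibility, and splitting the constraints of a false assembly into cycles of old and new edges (see Lemma 4.3 of Martinsson, 2019). In our setting the degree grows, the colours are few and biased, and the graph need not have any geometry. For $r\ge3$ the constraints no longer form cycles.

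R\'enyi entropy is familiar from \textsc{dna} shotgun assembly, where $H_2$ governs the required read length (Dyer, Frieze and Suen, 1994; Motahari, Bresler and Tse, 2013). Ding and Liu (2023) and Narayanan and Yap (2023) found thresholds for recovering a uniform random picture from all of its subsquares. For biased symbols in that model, Gaudio, Guan and Jin (2026) proved impossibility below a Shannon entropy bound, and discussed whether Shannon or collision entropy gives the true threshold. In the shredding model both kinds of entropy appear, and the R\'enyi order depends on the number of copies.

Our proofs also use the random contraction method of Karger and Stein (1996), the sunflower lemma of Erd\H{o}s and Rado (1960), and the device of counting objects by revealing them in a random order (Radhakrishnan, 1997; Paturi, Pudl\'ak and Zane, 1999). The algorithm grows the picture from a seed, as do those of Ding and Liu and of Narayanan and Yap. That greedy growth reaches the optimal threshold resembles threshold saturation in coding theory (Kudekar, Richardson and Urbanke, 2011).

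\section{The Reconstruction Algorithm}

A \emph{$\beta$-order} with a \emph{seed} of size $w_0$ is an ordering of $V$ in which every strip after the first $w_0$ has at least $\beta k$ cells that lie in earlier strips. The algorithm takes the shreds and such an order as input.

\subsection{Part One}

List all ways of filling the first $w_0$ locations with shreds from the correct copies so that they agree where they overlap. Run part two on each of them.

\subsection{Part Two}

Call a cell \emph{known} if it lies in a filled location. The \emph{candidates} for an empty location are the unused shreds of its copy that agree with its known cells. While some empty location has a nonempty set of candidates that all carry the same word, fill it with one of them. If every location gets filled, output the picture.

\subsection{An Example}

Let $r$ divide $k$, let $k$ divide $n$, and let $n\ge k^2$. The \emph{staggered pattern} has cell set $\Z_n^r$. For $1\le j\le r$, the strips of copy $j$ are the segments
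$$(x,\ x+e_j,\ \dots,\ x+(k-1)e_j)\quad\text{with}\quad x_1+\dots+x_r\equiv (j-1)k/r\pmod k.$$
Here $m=n^r/k$. For $r=2$ this models a cross-cut shredder. One copy is cut into horizontal pieces and the other into vertical pieces, and the cuts move by one cell from each line to the next.

\begin{lemma}\label{example}
The staggered patterns are well connected, rigid and local, and their symmetries are translations. If $r=2$ and $\beta<1/2$ is fixed, they have a $\beta$-order with a seed of size $O(k)$.
\end{lemma}

\subsection{Time Complexity}

Part one produces at most $m^{w_0}$ fillings. Each run of part two has at most $rm$ steps, and a step takes time $O(m^2k)$ by direct comparison. The total time is $O(m^{w_0+3}k)$ on every input. For the staggered pattern with $r=2$ and $k=O(\log n)$, this is $n^{O(\log n)}$.

\section{Main Result}

\begin{theorem}\label{main}
Fix $\epsilon>0$. Suppose that the patterns are well connected and rigid, and that either $r=2$ or they are local.
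\begin{enumerate}
\item[(i)] There is $c>0$ such that, if $k\ge(1+\epsilon)k_1$, then with high probability every valid assembly agrees with some symmetry on all but at most $m^{1-c}$ strips.
\item[(ii)] If $k\ge(1+\epsilon)\max\{k_1,k_2\}$, then with high probability $X$ is reconstructible.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{alg}
Fix $\epsilon>0$ and $\beta\in(0,1)$. Suppose that the algorithm is given a $\beta$-order, that $\beta kH\ge(1+\epsilon)\log m$, and that $k\ge(1+\epsilon)k_2$. Then every picture that it outputs has the same shreds as $X$, and with high probability $X$ is one of them.
\end{theorem}

In both theorems $\log m\le kH$, and we use this without comment. Define $\kappa\in(0,1)$ by $(1-\kappa)^2(1+\epsilon)=1$.

Some strips carry too little information to be identified. Suppose that each strip $v$ comes with a set of positions $A_v\subseteq[k]$, and let $\eta>0$. Call $v$ \emph{poor} if
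$$\mu(W_v|_{A_v})>e^{-(1-\kappa)|A_v|H},$$
or if another strip of its copy agrees with $v$ in all but at most $\eta k$ of the positions in $A_v$. Otherwise call $v$ \emph{rich}. Except in the proof of Theorem \ref{alg}, we take $A_v=[k]$.

\begin{lemma}\label{poor}
Fix $\beta\in(0,1]$. Suppose that $|A_v|\ge\beta k$ for all $v$ and that $\beta kH\ge(1+\epsilon)\log m$. There are constants $\eta\in(0,1/2)$, $c>0$ and $K$ with the following properties. For large $k$ and every $j$, any $j$ strips of one copy are all poor with probability at most $e^{-cjk}$. With high probability, at most $m^{1-c}$ strips are poor and every strip has at most $K$ poor neighbours.
\end{lemma}

Poor strips can often be exchanged at no cost, so a union bound over all assemblies fails. We first undo these exchanges. Given an assembly $\psi$, say that the join $\{(w,i),(v,j)\}$ \emph{votes} to put $w$ at the location $x$, in the copy of $w$, if $(x,i)$ and $(\psi(v),j)$ refer to the same cell. Each join casts at most one vote for $w$. Call $\psi$ \emph{reduced} if no strip $w$ has more than $(1-\eta/2)d$ votes for a location other than $\psi(w)$.

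\begin{lemma}\label{repair}
If $k$ is large and every strip has at most $K$ poor neighbours, then every valid assembly agrees on the rich strips with a reduced assembly.
\end{lemma}

Fix an integer $L$ and consider an assembly $\psi$ with $f$ broken joins. The \emph{firm} strips form the largest set in which every strip has at least $L$ kept joins to other members. The remaining strips are \emph{loose}. We write $S$ for the set of loose strips and put $s=|S|$. The \emph{skeleton} of $\psi$ is the pair $(S,\psi|_{V\setminus S})$. Let $F$ be the set of joins that are broken or meet $S$, and let $T$ be the set of strips that meet $F$. The skeleton determines $F$ and $T$.

The loose strips can be removed one at a time so that each has fewer than $L$ kept joins to the strips still present. Hence at most $Ls$ of the at least $ds/2$ joins that meet $S$ are kept. For large $k$ it follows that
\begin{equation}\label{eq:sizes}
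s\le 3f/d\le3f/k,\qquad |F|\le 2f,\qquad |T|\le4f.
\end{equation}
From now on, $o(f)$ denotes a quantity whose ratio to $f$ tends to $0$ as $k\to\infty$, uniformly over $f\ge k$.

\begin{lemma}\label{skeleton}
Suppose that the patterns are well connected and $\log m\le kH$. For every $\delta'>0$ there is an $L$ such that, for large $k$ and all $f\geq k$, the reduced assemblies with $f$ broken joins have at most $me^{\delta' f}$ different skeletons.
\end{lemma}

A reduced assembly need not be valid. Call an assembly \emph{$\delta$-valid} if there is a set $Z\subseteq T$ with $|Z|\le\delta f/k$ such that
\begin{itemize}
\item any two slots of strips outside $Z$ that are laid on the same cell carry the same symbol, and
\item $\mu(W_v)\le e^{-(1-\kappa)kH}$ for every $v\in S\setminus Z$.
\end{itemize}
The next lemma is where $k_1$ enters.

\begin{lemma}\label{key}
Suppose that $k\ge(1+\epsilon)k_1$, and that either $r=2$ or the patterns are local. There are $\delta,c_0>0$, independent of $L$, such that the following holds for large $k$, every $f\ge k$ and every skeleton. The probability that some assembly with this skeleton and $f$ broken joins is $\delta$-valid is at most $me^{-c_0f}$.
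\end{lemma}

The last lemma is where $k_2$ enters. Two distinct strips of the same copy are \emph{$K$-twins} if their words differ in at most $K$ positions. A set $\Delta\subseteq V$ is \emph{$K$-closed} if every strip in $\Delta$ has a $K$-twin in $\Delta$ and contains a cell whose $r$ strips all lie in $\Delta$.

\begin{lemma}\label{closed}
If $k\ge(1+\epsilon)k_2$ and $K$ is fixed, then with high probability there is no nonempty $K$-closed set.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\eta,c,K$ from Lemma \ref{poor} with $\beta=1$, and $\delta,c_0$ from Lemma \ref{key}. Then take $L$ from Lemma \ref{skeleton} with $\delta'=\min\{c_0/2,\,c\delta/(4r)\}$.

Fix $f\geq k$ and the skeleton of a reduced assembly with $f$ broken joins. If $T$ contains more than $\delta f/k$ poor strips, then it contains $j=\lceil\delta f/(rk)\rceil$ poor strips from one copy. This has probability at most
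$$r\binom{4f}{j}e^{-cjk}\le r\left(\frac{4erk}{\delta}\right)^je^{-cjk}\le re^{-c\delta f/(2r)}.$$
For a large constant $C$,
$$\sum_{f\ge Ck}me^{\delta' f}\left(re^{-c\delta f/(2r)}+me^{-c_0f}\right)\to0.$$
So, with high probability, every reduced assembly with $f\ge Ck$ broken joins has at most $\delta f/k$ poor strips in $T$ and is not $\delta$-valid. Assume this and the conclusions of Lemma \ref{poor}.

Let $\psi_0$ be valid, and let $\psi$ be the reduced assembly given by Lemma \ref{repair}. Suppose that $\psi$ breaks $f\geq Ck$ joins, and let $Z$ be the set of poor strips in $T$. Consider two slots of strips outside $Z$ that $\psi$ lays on the same cell. If both strips are rich, the symbols agree because $\psi_0$ is valid. Otherwise one of the strips lies outside $T$. All of its joins are then kept, so the two slots refer to the same original cell. Since $S\subseteq T$, the strips of $S\setminus Z$ are rich. Thus $\psi$ is $\delta$-valid, a contradiction.

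Hence $\psi$ breaks fewer than $Ck$ joins, and its kept joins connect all but $O(1)$ strips. By rigidity, some symmetry $\sigma$ agrees with $\psi$ on one of these strips, and therefore on all of them. Every strip $w$ now has $d-O(1)$ votes for $\sigma(w)$. As $\psi$ is reduced, $\psi=\sigma$. So $\psi_0$ agrees with $\sigma$ on every rich strip, which proves (i).

For (ii), the assembly $\sigma^{-1}\psi_0$ is valid and fixes the rich strips. Let $X'$ be its picture, and let $\Delta$ be the set of strips whose words differ in $X$ and $X'$. Every strip in $\Delta$ is poor. Each $v\in\Delta$ contains a changed cell, and all strips through a changed cell lie in $\Delta$. In particular, $v$ has at most $K$ changed cells. In each copy, the multiset of words on $\Delta$ is the same in $X$ and $X'$. So the new word of $v$ is the old word of another strip in $\Delta$, which is a $K$-twin of $v$. Thus $\Delta$ is $K$-closed. By Lemma \ref{closed}, with high probability this forces $X'=X$.
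\end{proof}

\begin{proof}[Proof of Theorem \ref{alg}]
The first claim is immediate. Let $A_v$ be the set of positions of $v$ whose cells lie in earlier strips, with $A_v=[k]$ for strips in the seed. Assume the conclusions of Lemmas \ref{poor} and \ref{closed}, and consider the run that starts from the true seed. By induction, the true word of an empty location is always among its candidates, so this run makes no mistakes.

Let $\Delta$ be the set of locations that are empty when the run ends. For each $v\in\Delta$ there is a strip $v'\in\Delta$ of the same copy whose word differs from $W_v$ but agrees with it on the known cells of $v$. Suppose that $\Delta$ contains a rich strip, and let $v$ be the first one. Its earlier neighbours in $\Delta$ are poor, so all but at most $K$ positions in $A_v$ are known. Then $v'$ shows that $v$ is poor, a contradiction.

So every strip in $\Delta$ is poor. All strips through an unknown cell lie in $\Delta$, and hence each $v\in\Delta$ has between $1$ and $K$ unknown cells. Thus $\Delta$ is $K$-closed, and it is empty.
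\end{proof}

\section{Failure of Unique Reconstructibility}

The converse needs none of the three conditions on the patterns.

\begin{theorem}\label{converse}
For every $\epsilon\in(0,1)$ there is $c>0$ such that the following hold for any sequence of patterns with $k\to\infty$.
\begin{enumerate}
\item[(i)] Let $k\le(1-\epsilon)k_1$, and fix any rule that turns the shreds into a list of at most $e^{cN}$ pictures. With high probability, every picture on the list differs from $X$ in more than $cN$ cells.
\item[(ii)] If $k\le(1-\epsilon)k_2$, then with high probability at least $\exp(m^c)$ pictures have the same shreds as $X$.
\end{enumerate}
\end{theorem}

We recall the method of types (Cover and Thomas, 2006, Chapter 11). The \emph{type} of a word is the empirical distribution $\nu$ of its symbols. Write $H(\nu)$ for its entropy and $\KL(\nu)=\sum_a\nu(a)\log(\nu(a)/\mu(a))$. Words of length $k$ have $k^{O(1)}$ types. There are $e^{kH(\nu)+O(\log k)}$ words of type $\nu$, and each has probability $e^{-k(H(\nu)+\KL(\nu))}$. By Jensen's inequality,
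\begin{equation}\label{eq:renyi}
H(\nu)+r\KL(\nu)=(r-1)\sum_a\nu(a)\log\frac{\nu(a)}{\mu(a)^\alpha}\ge H_\alpha,
\end{equation}
with equality when $\nu$ is proportional to $\mu^\alpha$.

\begin{proof}[Proof of Theorem \ref{converse}]
For (i) we may assume that $\epsilon<1/r$. Fix a small $\theta>0$, and let $\mathcal T$ be the set of words of length $k$ with probability at least $e^{-k(H+\theta)}$. With high probability, each copy has at most $\theta m$ words outside $\mathcal T$, and $\mu(X)\le e^{-N(H-\theta)}$. Call such pictures typical. The number of possible multisets for one copy of a typical picture is at most
$$\binom{|\mathcal T|+m}{m}(q^k+1)^{\theta m}\le\exp\Big\{m\big(k(H+\theta)-\log m\big)^++O(\theta N+m)\Big\}.$$
Since $\log m\ge(1+\epsilon)kH/\alpha$, typical pictures have at most $\exp\{N(H-\epsilon H+O(\theta))\}$ different collections of shreds. Each collection yields at most $e^{cN}$ pictures, and each of these is within distance $cN$ of at most $e^{\theta N}$ pictures if $c$ is small. So the probability that $X$ is typical and close to a member of its list is at most $\exp\{N(-\epsilon H+c+O(\theta))\}$. This tends to $0$ for small $\theta$ and $c$.

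For (ii), call the union of the $r$ strips through a cell its \emph{cross}. Removing the centre leaves $r$ disjoint \emph{arms} of length $k-1$. At least $N/k^r$ cells have the same $r$-tuple of positions in their strips, and a cross meets at most $(rk)^2$ crosses. So we can choose $m/k^{O(1)}$ cells with the same positions and with disjoint crosses.

Let $\nu$ give equality in (\ref{eq:renyi}). Now let $\mathcal T$ be the set of words of length $k-1$ of one type, chosen as close as possible to $\nu$. The number $Y$ of chosen crosses with all arms in $\mathcal T$ is binomial, with mean
$$me^{-rk\KL(\nu)+o(k)}=|\mathcal T|\,me^{-kH_\alpha+o(k)}\ge|\mathcal T|\,m^{\epsilon-o(1)}.$$
Hence $Y\ge|\mathcal T|m^{\epsilon/2}$ with high probability. Condition on all cells except the centres of these $Y$ crosses. The centres remain i.i.d. The shreds depend only on how often each symbol occurs with each arm word in each copy. These counts take at most $(m+1)^{rq|\mathcal T|}=e^{o(Y)}$ values, and each filling of the centres has probability at most $\mu_*^Y$. So the probability that fewer than $\mu_*^{-Y/2}$ fillings give the same counts as the true one is at most $e^{o(Y)}\mu_*^{Y/2}\to0$.
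\end{proof}

A well connected pattern has at most $m$ symmetries. For such patterns, either part of Theorem \ref{converse} shows that with high probability $X$ is not reconstructible. Together with Lemma \ref{example} and Theorems \ref{main} and \ref{alg}, this gives the following.

\begin{corollary}
Fix $\epsilon>0$, consider the staggered patterns with $k\to\infty$ and $k=O(\log n)$, and put $k_*=r\max\{\alpha/H,1/H_\alpha\}\log n$. With high probability, the shreds determine $X$ up to translation if $k\ge(1+\epsilon)k_*$, and do not if $k\le(1-\epsilon)k_*$. If $r=2$ and $k\ge(1+\epsilon)k_*$, then with high probability the algorithm recovers $X$ up to translation in time $n^{O(\log n)}$.
\end{corollary}

For the last claim, take $\beta<1/2$ with $2\beta(1+\epsilon)>1$. As an example, two cross-cut copies of a uniform binary picture have $k_*=4\log_2n$.

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{example}]
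The patterns are clearly local. Put $u=k/(4r)$ and suppose that $|\partial S|<u^2/8$. We show that $S$ or its complement has fewer than $k/2$ strips.

Consider the strips inside one plane with directions $e_j$ and $e_{j'}$. Call their orbits under translation by $e_j-e_{j'}$ \emph{layers}. The layers form a cycle, and each strip has at least $k/r$ neighbours in each of the two adjacent layers. Let $g(v)\in[0,k]$ count the neighbours of $v$ in this plane that lie in $S$. One step along a layer changes $g$ by at most $2$. If $u\le g(v)\le k-u$ for some $v$, then at least $u/4$ strips in its layer each meet at least $u/2$ joins of $\partial S$, which is impossible. So each layer is \emph{high}, with $g>k-u$ throughout, or \emph{low}, with $g<u$ throughout.

A strip of a high layer outside $S$, or of a low layer inside $S$, meets at least $k/2$ joins of $\partial S$. So there are fewer than $u$ such strips. A low layer next to a high one would then have $g\ge k/r-u>u$. Hence all layers are of the same kind, and $S$ or its complement has fewer than $u$ strips in the plane.

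Two planes that share an axis-parallel line share $n/k>2u$ strips, so they have the same minority side. Any two planes are connected by a chain of such intersections. Thus we may assume that $S$ has fewer than $u$ strips in every plane. Each strip of $S$ then meets at least $k/2$ joins of $\partial S$, and $|S|<k/2$. So the patterns are well connected. The translations with coordinate sum divisible by $k$ are symmetries, and they act transitively on each copy. By the remarks after (\ref{eq:cut}), the patterns are rigid and have no other symmetries.

Now let $r=2$. Order the strips by the Euclidean distance, in the torus, from their centres to the origin. The seed consists of the $O(\Lambda^2k)$ strips within distance $\Lambda k$, for a constant $\Lambda\geq3$. The neighbours of a strip with centre $z$ have centres $z\pm z_i$, where
$$z_i=-\tfrac k4(1,1)+\left(i-\tfrac k4+\tfrac12\right)(1,-1),\qquad 0\le i<k/2.$$
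Represent $z$ by its shortest lift to the plane, suppose that $|z|>\Lambda k$, and put $\xi=z/|z|$. If $|\xi_1-\xi_2|\le1/2$, then $|\xi_1+\xi_2|\ge1.3$, and $|\langle\xi,z_i\rangle|\ge k/5$ for all $i$. Otherwise, $|\langle\xi,z_i\rangle|\le k/(2\Lambda)$ for at most $2k/\Lambda+1$ values of $i$. Since $|z_i|\le k$, one of $z\pm z_i$ is shorter than $z$ whenever $|\langle\xi,z_i\rangle|>k/(2\Lambda)$. So the strip has at least $k/2-2k/\Lambda-1$ earlier neighbours, which is enough for large $\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poor}]
The words of one copy are independent. By a Chernoff bound, a strip satisfies the first condition for being poor with probability at most $e^{-c_1k}$, for some $c_1>0$. So the probability that at least half of the $j$ strips satisfy it is at most $2^je^{-c_1jk/2}$.

If all $j$ strips are poor and this does not happen, then at least $j/2$ of them satisfy only the second condition. Let each of these point to a strip that witnesses it. A directed graph with out-degrees at most one is $3$-colourable. So some set $B$ of at least $j/6$ of them has all of its witnesses outside $B$. Fix $B$ and condition on the other words of the copy. Independently, each $v\in B$ has such a witness and fails the first condition with probability at most
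$$m\,e^{-(1-\kappa)|A_v|H}\sum_{i\le\eta k}\binom ki q^i\le e^{-\kappa(1-\kappa)\beta kH}\sum_{i\le\eta k}\binom kiq^i\le e^{-c_2k},$$
where $c_2>0$ if $\eta$ is small. This case contributes at most $2^je^{-c_2jk/6}$, and the first claim follows.

The probability that some strip has $j$ poor neighbours in one copy is at most $r^2mk^je^{-cjk}$, which tends to $0$ for a large constant $j$. Take $K=rj$. The expected number of poor strips is at most $rme^{-ck}\le rm^{1-c/H}$. Markov's inequality completes the proof, after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{repair}]
Let $\psi_0$ be valid. Say that $w$ is \emph{pinned} at $x$ if it has at least $(1-\eta)d$ votes for $x$ under $\psi_0$. As $\eta<1/2$, a strip is pinned at no more than one location. The votes to put $w$ at $x$ correspond to distinct joins at $x$, and each of these joins determines $w$. So two strips cannot be pinned at the same location.

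Let $w$ be pinned at $x$, and put $w'=\psi_0^{-1}(x)$. If the join $\{(w,i),(v,j)\}$ votes for $x$, then $(w',i)$ and $(v,j)$ are laid on the same cell. So $w$ and $w'$ have the same symbol in position $i$. Each position supplies at most $r-1$ votes, and hence the two words agree in at least $(1-\eta)k$ positions. Thus either $w=w'$ or both strips are poor.

We can therefore define an assembly $\psi$ as follows. It agrees with $\psi_0$ on rich strips, puts each pinned strip where it is pinned, and puts the remaining poor strips in the remaining locations of their copies. At most $K$ of the votes of any strip differ between $\psi_0$ and $\psi$. So a strip with more than $(1-\eta/2)d$ votes for $x$ under $\psi$ is pinned at $x$, and $\psi$ is reduced.
\end{proof}

\begin{proof}[Proof of Lemma \ref{skeleton}]
We describe a random procedure that depends only on the pattern and on $f$. It suffices to show that, for any reduced $\psi$ with $f$ broken joins, it outputs the skeleton of $\psi$ with probability at least $m^{-1}e^{-\delta' f}$. Put $\gamma=\eta/4$. We analyse each step assuming that the earlier ones succeeded.

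\emph{Step 1.} Let $S_1$ be the set of loose strips with more than $\gamma d$ loose neighbours. Sample each loose strip with probability $\log(d)/(\gamma d)$, and add each strip of $S_1$ that has no sampled neighbour. Taking expectations and using (\ref{eq:sizes}), we see that $S_1$ lies in the closed neighbourhood of some set of at most $b=6f\log(d)/(\gamma d^2)$ strips. There are at most $(rm+1)^b2^{(d+1)b}=e^{o(f)}$ sets with this property. The procedure guesses $S_1$ uniformly among them. If $S_1=V$, it is finished.

\emph{Step 2.} Each strip outside $S_1$ draws arrows along $L$ of its joins, chosen uniformly at random. The step succeeds if the firm strips use only joins outside $F$ and the loose strips point only to firm strips. Every strip has at least one successful choice. Let $v$ meet $f_v$ joins of $F$, so that $f_v=d$ if $v$ is loose. Its choice succeeds with probability at least $(1-2f_v/d)^L$ if $f_v\le d/4$, and at least $d^{-L}$ otherwise. Both bounds are at least $\exp\{-4Lf_v\log(d)/d\}$. Since $\sum_vf_v\le4f$, the step succeeds with probability at least $e^{-o(f)}$.

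Let $A$ be the set of strips to which some arrow points. These strips are firm. Retain all arrows that leave $A$, and only the first arrow of every other strip. Call the components of the retained joins on $V\setminus S_1$ \emph{groups}. Each group meets $A$ and has more than $L$ strips. Its loose strips are leaves, so its firm strips are connected by retained joins that are kept. Add $S_1$ to one of the groups, so that the groups partition $V$.

\emph{Step 3.} Put $a=8f/(Lk)$. While there are $t>\lceil2a\rceil$ groups, retain a uniformly random join between different groups, and merge these two groups. By (\ref{eq:cut}) there are at least $tLk/4$ such joins, so the chosen one lies in $F$ with probability at most $a/t\le1/2$. The step succeeds if no chosen join lies in $F$. This has probability at least $\prod_{t=2}^{rm}e^{-2a/t}\ge(rm)^{-2a}$.

\emph{Step 4.} In each group, choose a root in $A$ and guess its location. All guesses are right with probability at least $m^{-2a-1}$. Extend the guesses along spanning trees of the retained joins to a map $\hat\psi:V\setminus S_1\to V$, as follows. If $w$ is joined to its parent at the slot $(v,j)$, let $\hat\psi(w)$ be the strip in the copy of $w$ that contains the $j$-th cell of $\hat\psi(v)$. Then $\hat\psi=\psi$ on the firm strips.

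\emph{Step 5.} Call $w\notin S_1$ \emph{suspect} if at least $\gamma d$ of its joins lead to $S_1$ or are not kept by $\hat\psi$. All such joins lie in $F$, so there are at most $4f/(\gamma d)$ suspects. We claim that every $w\in S\setminus S_1$ is suspect. It has at least $(1-\gamma)d$ joins to firm strips, and $\hat\psi$ keeps such a join exactly when it votes for $\hat\psi(w)$ under $\psi$. If $\hat\psi(w)=\psi(w)$, fewer than $L$ of them do so, because $w$ is loose. Otherwise at most $(1-2\gamma)d$ do so, because $\psi$ is reduced. This proves the claim. The procedure guesses $S\setminus S_1$ as a uniform subset of the suspects, and is right with probability at least $e^{-o(f)}$.

All five steps succeed with probability at least $m^{-1}(rm)^{-4a}e^{-o(f)}$. Since $a\log(rm)=O(f/L)$, a large $L$ gives the result.
\end{proof}

We prove the two cases of Lemma \ref{key} separately. In both, the skeleton and $f$ are fixed, and there are at most $(4ek/\delta)^{\delta f/k}=e^{o(f)}$ choices of $Z$. The assumption on $k$ says that
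\begin{equation}\label{eq:k1}
\log m\le(1-\kappa)^2kH/\alpha.
\end{equation}

\begin{proof}[Proof of Lemma \ref{key} when $r=2$]
Here each cell has exactly one join. Given $\psi$, connect each slot by an \emph{old} edge to the other slot of its cell, and by a \emph{new} edge to the slot with which it is laid. The slots fall into alternating cycles. The \emph{length} of a cycle is its number of cells, so the cycles of length one are the kept cells. Short cycles make $\psi$ more likely to be valid. We show that they also make it easier to describe, and that the two effects cancel.

Put $\ell_0=\lceil1/\delta\rceil$, and let $M$ be a large constant depending on $\delta$. For $v\in S$ put $y(v)=1/\ell$, where $\ell\le\ell_0$ is the least integer such that at least $M$ slots of $v$ lie on cycles of length $\ell$. If there is no such $\ell$, put $y(v)=0$. Define
$$t(\psi)=\sum_{v\in S}(1-y(v)).$$

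\emph{Counting assemblies.} We claim that, for $0\le t\le s$,
\begin{equation}\label{eq:count}
\#\{\psi:t(\psi)\le t\}\le\frac4\delta(k\ell_0+1)^sm^{t+\delta s}.
\end{equation}
We may assume that $s\geq1$. A \emph{return walk} of $v$ leaves a slot of $v$ by its old edge and follows the cycle until it next reaches a slot of $v$. Every edge goes between the two copies. So the walk visits strips $v,w_1,\dots,w_{2\ell'-1},v$ for some $\ell'$, and it ends with a new edge. For the same reason, all return walks on a cycle run in the same direction, and distinct ones share no edge.

If the locations of all the $w_i$ are known, then $\psi(v)$ can be computed from the starting slot and $\ell'$. Indeed, old edges are given by the pattern. A new edge from a located strip leads to a known slot of a known location. The occupant of that location is a located strip, except at the last step, where it is $v$.

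Give the loose strips independent uniform times in $[0,1]$. Call $v\in S$ \emph{deducible} if it has a return walk with $\ell'\le\ell_0$ on which every $w_i$ is firm or earlier than $v$. We show that this has probability at least $y(v)-\delta/2$.

Let $y(v)=1/\ell$. At least $M/\ell_0$ return walks of $v$ have the same value $\ell'\le\ell$. The sunflower lemma says that, among more than $j!(p-1)^j$ distinct sets of size $j$, there are $p$ whose pairwise intersections all coincide. Apply it to the sets $\{(i,w_i):1\le i<2\ell'\}$, which are distinct because the strips $w_1$ are. We obtain $p$ walks such that, for each $i$, the strips $w_i$ are all equal or all different. Here $p\to\infty$ as $M\to\infty$.

Two strips are connected by at most one old edge and at most one new edge. Hence the constant indices include neither $1$ nor $2\ell'-1$, and no two of them are consecutive. So there are at most $\ell-1$ constant indices. Call the set of strips at the other indices of a walk its \emph{petal}. A strip lies in at most $2\ell_0$ petals, so we can choose $p'\ge p/(4\ell_0^2)$ walks with disjoint petals. Conditioning on the time $x$ of $v$, we see that $v$ is deducible with probability at least
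$$\int_0^1x^{\ell-1}\left(1-(1-x^{2\ell_0})^{p'}\right)dx\ge\frac1\ell-\frac\delta2,$$
provided that $M$ is large.

If $t(\psi)\le t$, the expected number of loose strips that are not deducible is thus at most $t+\delta s/2$. By Markov's inequality, this number is at most $t+\delta s$ with probability at least $\delta/4$. So one ordering of $S$ has this property for at least a fraction $\delta/4$ of the assemblies in (\ref{eq:count}). Describe each of these by going through $S$ in that order. For a deducible strip give a slot and a value $\ell'$. For any other strip give a marker and its location. There are at most $(k\ell_0+1)^sm^{t+\delta s}$ descriptions, which proves (\ref{eq:count}).

\emph{The probability for one assembly.} Fix $\psi$ and $Z$, and let $\mathcal E$ be the event that $Z$ shows $\psi$ to be $\delta$-valid. Put $\tau(v)=1-y(v)$ for $v\in S\setminus Z$, and $\tau(v)=0$ for all other strips. For the cell $e$ shared by $v$ and $w$, put $\lambda_e=(1-\kappa)(\tau(v)+\tau(w))/2$. This is at most $1-\kappa$, and it vanishes outside $F$. On $\mathcal E$, (\ref{eq:k1}) gives
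\begin{equation}\label{eq:tilt}
\prod_{e\in F}\mu(X_e)^{-\lambda_e}=\prod_v\mu(W_v)^{-(1-\kappa)\tau(v)/2}\ge m^{t(\psi)-|Z|}.
\end{equation}

The set $F$ is a union of cycles. Delete the at most $\delta f$ new edges that meet $Z$, and call the resulting paths and cycles in $F$ \emph{runs}. On $\mathcal E$, the picture is constant on each run. So (\ref{eq:tilt}) and independence give
$$\mathbb P(\mathcal E)\le m^{-t(\psi)+|Z|}\prod_{\text{runs }R}\ \sum_a\mu(a)^{\sum_{e\in R}(1-\lambda_e)}.$$

Call a run \emph{regular} if it is a whole cycle, of length $\ell\le\ell_0$, and every loose strip on it has $y(v)\ge1/\ell$. For each $\ell\le\ell_0$, a loose strip with $y(v)<1/\ell$ lies on fewer than $M$ cycles of length $\ell$. So for large $k$ the number of irregular runs is at most
$$\delta f+2f/\ell_0+M\ell_0s\le4\delta f.$$
An irregular run with $\ell$ cells contributes a factor of at most $q\mu_*^{\kappa\ell}$. On a regular run, each of the $2\ell$ slots has $\tau\le1-1/\ell$, so $\sum_{e\in R}\lambda_e\le(1-\kappa)(\ell-1)$. Its factor is at most
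$$\sum_a\mu(a)^{1+\kappa(\ell-1)}\le\mu_*^{\kappa(\ell-1)}.$$
Every broken cell lies in a run that is irregular or has $\ell\ge2$. Hence
$$\mathbb P(\mathcal E)\le m^{-t(\psi)+|Z|}q^{4\delta f}\mu_*^{\kappa f/2}.$$

Group the assemblies by $\lceil t(\psi)\rceil$, apply (\ref{eq:count}), and sum over $Z$. Since $(\delta s+|Z|)\log m\le4\delta Hf$, the total is at most
$$m\,e^{o(f)}\,(qe^H)^{4\delta f}\mu_*^{\kappa f/2}.$$
A small $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key} for local patterns]
Let $b=e^{o(k)}$ be an integer bound on the diameters of the strips. Cut each coordinate circle of the torus into arcs with lengths between $kb$ and $2kb$, leaving it whole if $n<kb$, and shift the cuts uniformly at random. A \emph{window} is the set of locations whose first cell lies in one of the resulting boxes. Each window has $e^{o(k)}$ locations, and two neighbouring locations lie in different windows with probability at most $2D/k$. The skeleton determines $\psi(S)$. So we can fix the windows, depending only on the skeleton, so that only $O(s)$ of the joins that meet $\psi(S)$ go between windows.

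Say that two neighbouring strips are \emph{tied} if $\psi$ moves them into the same window. A loose strip is \emph{stray} if it is tied to fewer than $\sqrt k$ strips. Let $I$ be the set of stray strips.

We claim that the pair $(I,\psi|_{S\setminus I})$ has only $e^{o(f)}$ possible values. Consider a component of the graph of ties on $S$ that contains a strip outside $I$. Either it is tied to a firm strip, which reveals its window, or it has at least $\sqrt k$ strips. So it suffices to give the set $I$, at most one parent for each loose strip, the windows of at most $s/\sqrt k$ components, and the location of each strip of $S\setminus I$ within its window. This gives at most $2^s(d+1)^s(rm)^{s/\sqrt k}e^{o(k)s}=e^{o(f)}$ possibilities.

Put $\rho=\log(1/\mu_*)/(4r^2H)$. We treat two classes of assemblies separately.

\emph{Few stray strips: $|I|\le\rho f/k$.} There are at most $e^{\rho Hf+o(f)}$ such assemblies. Fix one of them, and fix $Z$. At least $2f/r^2$ cells contain a broken join, and each of them has a slot that is laid with a slot of a different cell. Choose one such pair of slots for each of these cells. At most $rk|Z|\le r\delta f$ of the chosen pairs meet $Z$. If $\delta\le r^{-3}$, then at least $f/r^2$ cells must each have the same symbol as some specified other cell. This has probability at most $\mu_*^{f/(2r^2)}$. So this class contributes at most $e^{o(f)}\mu_*^{f/(4r^2)}$.

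\emph{Many stray strips: $|I|>\rho f/k$.} We pass to a set of windows in which the stray strips are nearly independent. Let $\gamma>0$ be a small constant, and select each window independently with probability $\gamma$. Let $B$ be the set of strips that $\psi$ moves into selected windows, and put $I'=I\cap B$. Call a slot of a strip in $I'$ \emph{private} if
\begin{itemize}
\item its cell belongs to no other strip of $B$, and
\item the $r$ locations through the cell on which it is laid all lie in one window.
\end{itemize}
Let $Y$ count the slots of $I'$ that are not private. Since $s\le3|I|/\rho$, for large $k$ we have
$$\E Y\le\gamma\left(|I|(\sqrt k+\gamma d)+O(s)\right)\le2\gamma^2d|I|.$$
Thus $\E[|I'|-Y/(4\gamma d)]\ge\gamma|I|/2$, and some selection satisfies
\begin{equation}\label{eq:select}
k|I'|\ge\gamma\rho f/2,\qquad Y\le4\gamma d|I'|.
\end{equation}
These inequalities remain true if we discard the selected windows that receive no stray strip, and we do so.

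Call $(I,\psi|_{S\setminus I},I',\psi|_{I'},Z)$ a \emph{witness}. Together with the skeleton, it determines $B$, $\psi|_B$ and the private slots. For each $j$, there are at most $e^{o(f)}m^j$ witnesses with $|I'|=j$. Fix one that satisfies (\ref{eq:select}). Let $P$ be the set of private slots that are laid on cells receiving no slot of $Z$. It contains all but at most $4\gamma dj+r\delta f$ slots of $I'$.

The slots in $P$ refer to distinct cells, and no other slot of $B$ refers to any of these cells. Condition on all the other cells, and group the slots of $P$ by the cell on which they are laid. For $\delta$-validity, a group of $r$ slots must be constant, and a smaller group must equal a symbol on which we have conditioned. Let $\mathcal A$ be the event that this holds for every group. Let $\mu(X_P)$ be the product of the probabilities of the symbols in the slots of $P$. Since $1-1/\alpha=1/r$,
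$$\E\left[\mathbf 1_{\mathcal A}\,\mu(X_P)^{-1/\alpha}\right]\le1.$$
Indeed, a group of $r$ slots contributes the factor $\sum_a\mu(a)=1$, and a group of $i<r$ slots contributes $\mu(a)^{i/r}$ for a single symbol $a$.

The second condition of $\delta$-validity gives
$$\mu(X_P)\le\exp\{-(1-\kappa)kHj+O(\gamma kj+\delta f)\},$$
where the implied constant depends only on $r$ and $\mu$. By Markov's inequality and (\ref{eq:k1}), the witnesses with $|I'|=j$ contribute at most
$$\exp\{-\kappa(1-\kappa)kHj/\alpha+O(\gamma kj+\delta f)+o(f)\}.$$
First choose $\gamma$ so small that the term $O(\gamma kj)$ is at most half the size of the main term. Since $kj\ge\gamma\rho f/2$, we can then choose $\delta$ so that the bound is exponentially small in $f$. Summing over $j\le s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{closed}]
Put $\theta=\epsilon H_\alpha/(1+\epsilon)$, so that $\log m\le k(H_\alpha-\theta)$, and fix an integer $j_0>4H_\alpha/\theta$. Write $H(v)$ and $\KL(v)$ for the entropy and divergence of the type of $W_v$, and put
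$$h(v)=\big(H_\alpha-r\KL(v)\big)^+\in[0,H_\alpha].$$
By (\ref{eq:renyi}), $h(v)\le H(v)$. By uniform continuity, each of these quantities differs by $o(1)$ between $K$-twins.

A \emph{configuration} has three parts. The first is a set of $j$ cells, with $1\le j\le j_0$, no two of which lie in a common strip. Let $A$ be the set of their $rj$ strips. The second is a set of at most two further strips within distance two of $A$. The third is a forest of directed \emph{links} on all of these strips, each link lying within one copy. The configuration is \emph{present} if all linked strips are $K$-twins.

For each $j$, there are at most $m^jk^{O(1)}$ ways to choose a configuration and the types of its strips. A tree of $i$ linked strips, one of which has type $\nu$, can be given words in at most $e^{kH(\nu)}k^{O(1)}$ ways. Each way has probability $e^{-ik(H(\nu)+\KL(\nu))+O(1)}$. The strips of a configuration share only $O(1)$ cells, which changes probabilities by at most a bounded factor. So the configuration is present, with the given types, with probability at most $e^{-kQ+o(k)}$, where
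$$Q=\sum_{v\in A}\KL(v)+\sum_{\text{links }b\to a}H(b).$$
Hence, with high probability, every present configuration has $Q\le j(H_\alpha-\theta/2)$. Since $\KL(v)\ge(H_\alpha-h(v))/r$, this implies
\begin{equation}\label{eq:deficit}
\frac1r\sum_{v\in A}h(v)-\sum_{\text{links }b\to a}h(b)\ge\frac{j\theta}2.
\end{equation}

Suppose that $\Delta$ is nonempty and $K$-closed. Call a cell \emph{full} if all of its strips lie in $\Delta$. We build a configuration by walking. Start at a full cell, and call one of its strips, $a_1$, its \emph{entry}. At the current cell, let the \emph{exit} $b$ maximize $h$ among the $r-1$ strips other than the entry. Link $b$ to a $K$-twin $a\in\Delta$, and choose a full cell of $a$. If no strip through that cell was met before this step, move to the cell and let $a$ be its entry. Otherwise the walk ends, and $a$ is equal or adjacent to a strip met earlier.

If this walk ends and its last link does not point to $a_1$, make a second walk by the same rules, starting with a link from $a_1$ to one of its $K$-twins in $\Delta$. Stop everything as soon as $j_0$ cells have been visited. Each link leaves a strip that had no link before, so the links form a forest. We therefore obtain a present configuration.

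By the choice of the exit, a cell that has one contributes at most
$$\tfrac1r\,h(\text{entry})+\tfrac{r-1}r\,h(\text{exit})$$
to the first term of (\ref{eq:deficit}). Let each link $b\to a$ pay $\frac{r-1}rh(b)$ to $b$ and $\frac1rh(b)$ to $a$. Up to $o(1)$, this pays for every exit and for every entry other than $a_1$. If the construction ends before $j_0$ cells are visited, then every cell has an exit. In that case $a_1$ is also paid for, by the last link of the first walk or the first link of the second. The left side of (\ref{eq:deficit}) is then at most $o(1)$, a contradiction. If $j_0$ cells are visited, then only $a_1$ and the last cell can be unpaid. The left side is then at most $2H_\alpha+o(1)<j_0\theta/2$, again a contradiction.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Atamanchuk, C., L. Devroye and M. Vicenzo (2023). An algorithm to recover shredded random matrices. arXiv:2310.16715.
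\item Balister, P., B. Bollob\'as and B. Narayanan (2019). Reconstructing random jigsaws. arXiv:1707.04730.
\item Balister, P., G. Kronenberg, A. Scott and Y. Tamitegama (2024). Reconstruction of shredded random matrices. arXiv:2401.05058.
\item Bordenave, C., U. Feige and E. Mossel (2020). Shotgun assembly of random jigsaw puzzles. arXiv:1605.03086.
\item Cover, T. M. and J. A. Thomas (2006). \emph{Elements of Information Theory}, second edition. Wiley.
\item Ding, J. and H. Liu (2023). Shotgun assembly threshold for lattice labeling model. \emph{Probability Theory and Related Fields} 187.
\item Dyer, M., A. Frieze and S. Suen (1994). The probability of unique solutions of sequencing by hybridization. \emph{Journal of Computational Biology} 1.
\item Erd\H{o}s, P. and R. Rado (1960). Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society} 35.
\item Gaudio, J., C. K. Guan and A. Jin (2026). Shotgun assembly of the non-uniform labeled lattice model. arXiv:2611.05532.
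\item Karger, D. R. and C. Stein (1996). A new approach to the minimum cut problem. \emph{Journal of the ACM} 43.
\item Kudekar, S., T. Richardson and R. Urbanke (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Transactions on Information Theory} 57.
\item Martinsson, A. (2019). A linear threshold for uniqueness of solutions to random jigsaw puzzles. arXiv:1701.04813.
\item Mossel, E. and N. Ross (2019). Shotgun assembly of labeled graphs. arXiv:1504.07682.
\item Motahari, A., G. Bresler and D. Tse (2013). Information theory of DNA shotgun sequencing. \emph{IEEE Transactions on Information Theory} 59.
\item Narayanan, B. and C. Yap (2023). Reconstructing random pictures. arXiv:2210.09410.
\item Nenadov, R., P. Pfister and A. Steger (2017). Unique reconstruction threshold for random jigsaw puzzles. arXiv:1605.03043.
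\item Paturi, R., P. Pudl\'ak and F. Zane (1999). Satisfiability coding lemma. \emph{Chicago Journal of Theoretical Computer Science}.
\item Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. \emph{Journal of Combinatorial Theory, Series A} 77.
\end{list}}

\end{document}
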